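# Continua of Cluster Points in the Method of Successive Projections: Which Sets and Which Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Trussell showed that, under compactness assumptions, a sequence of successive projections started at a point of attraction either converges to a solution or has a nontrivial continuum of solutions as its cluster set. The second alternative cannot occur for convex sets in a Hilbert space. We remove these two assumptions one at a time. For closed sets in a Euclidean space, the continua that occur are exactly the boundaries of connected open sets. For compact convex sets in a smooth, strictly convex normed space, no nontrivial continuum of solutions occurs if and only if the space is an inner product space, has dimension at most two, or has dimension three and satisfies an angle condition. In every other such space of dimension at least four, five polytopes produce a segment of cluster points, and so does a convex system with infinite radius of attraction. Our three-dimensional examples are not claimed to start at a point of attraction.

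**Key Words.** Successive projections, cluster sets, radius of attraction, duality map, characterizations of inner product spaces.

## 1. Introduction

The method of successive projections looks for a common point of finitely many sets by projecting onto each in turn. For compact convex sets in a Hilbert space, it converges to such a point (Ref. 1). Combettes and Trussell (Ref. 2) gave up both convexity and the inner product. The price, in their Theorem 4.3, is a second alternative: the iterates may approach the solution set and accumulate on a nontrivial continuum in it. It is natural to ask what part of this price is due to each of the two assumptions.

The first instance of the second alternative is due to Bauschke and Noll (Ref. 3), who realized a circle with two nonconvex subsets of the Euclidean plane. They also showed that nothing of the kind happens for two finite unions of convex sets in a Euclidean space. Transversality and regularity conditions that force convergence are given in Refs. 4 and 5. For non-Euclidean norms, Refs. 6 and 7 study two subspaces and ask whether the limit is the projection onto their intersection. Nonconvergent orbits of other convex algorithms are constructed in Ref. 8. To our knowledge, neither the continua nor the norms that can appear in the second alternative have been determined.

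The aim of this paper is to determine both. If the Euclidean norm is kept and convexity is dropped, the only restriction on the continuum is that it be the boundary of a connected open set. If convexity is kept and the norm is only smooth and strictly convex, the answer depends on the dimension. From dimension four on, any departure from an inner product brings the second alternative back, even for polytopes. In dimension three, it is excluded, for any number of sets, exactly when the duality map satisfies an angle condition. In the plane, it never occurs.

Section 2 collects definitions and elementary facts. Closed sets in Euclidean spaces are treated in Section 3, and convex sets in normed spaces in Section 4. Section 5 contains concluding remarks.

## 2. Projections in Normed Spaces

**2.1. Sequences of Successive Projections.** Let $X$ be a real normed space. The distance to a set $A$ is denoted by $\phi_A$ and the nearest point map by $\Pi_A$. Let $\Gamma=(S_1,\dots,S_m)$ be a collection of closed sets, repetitions allowed, with nonempty intersection $S$. The sets are compact if $X$ is infinite-dimensional.

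Following Ref. 2, put $\Pi=\Pi_{S_1}\circ\cdots\circ\Pi_{S_m}$. A sequence of successive projections (SOSP) is a sequence with $x_{n+1}\in\Pi(x_n)$. The radius of attraction is

$$\rho=\inf\{\phi_S(x)\mid x\in S_1\setminus S,\ \phi_S(x')\ge\phi_S(x)\text{ for some }x'\in\Pi(x)\}.$$

If $\rho=+\infty$, every point is a point of attraction in the sense of Ref. 2.

**Definition 2.1.** A SOSP is *wandering* if it is relatively compact and its cluster set is a nontrivial continuum contained in $S$.

Let $\{y_k\}$ list all the individual projections performed by a SOSP. Then

$$\|y_k-y_{k-1}\|\le\phi_S(y_{k-1}),\qquad \phi_S(y_k)\le2\phi_S(y_{k-1}). \tag{1}$$

Thus, if $\phi_S(x_n)\to0$, the two sequences have the same cluster set and their steps tend to zero. By Theorem 4.2 of Ref. 2, a relatively compact SOSP with $\phi_S(x_n)\to 0$ either converges or wanders.

We shall build examples from unbounded convex sets in finite-dimensional subspaces. Intersecting these with a large polytope makes them compact without changing the bounded orbits under consideration.

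**2.2. Duality Map.** In the rest of this section, $X$ is finite-dimensional, smooth, and strictly convex. For $u$ in the unit sphere $\Sigma$, let $Ju$ be the unit functional with $Ju(u)=1$. The map $J$ is an odd homeomorphism onto the dual sphere. For a closed convex set $A$, let $N_A(y)$ be the cone of functionals $f$ with $f(z-y)\le0$ for all $z\in A$. If $x\notin A$, the projection $y=\Pi_A(x)$ is characterized by

$$y\in A,\qquad J\big((x-y)/\|x-y\|\big)\in N_A(y).$$

It depends continuously on $x$, and on $A$ for the Kuratowski convergence.

Given $u_0\in\Sigma$, we write $t=Ju_0$, $V=\ker t$, and $Qx=x-t(x)u_0$. Then $Q=\Pi_V$, $\|Q\|\le2$, and

$$Ju(Qu)=1-Ju(u_0)\,t(u)>0,\qquad u\in\Sigma\setminus\{\pm u_0\}. \tag{2}$$

**Definition 2.2.** $X$ is *acute* if, for every $u_0\in\Sigma$,

$$\liminf_{u\to u_0,\ u\in\Sigma}\ \frac{(Ju-Ju_0)(u-u_0)}{\|Ju-Ju_0\|\,\|u-u_0\|}>0 .$$

This is a pointwise form of the $\delta$-monotonicity studied in Ref. 9. It holds if $\Sigma$ is of class $C^2$ with positive curvature.

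**Lemma 2.1.** $X$ is acute if and only if, for every $u_0\in\Sigma$, there is $\delta>0$ such that, for $u\in\Sigma$ near $\pm u_0$,

$$Ju(Qu)\ge\delta\,\|Ju\circ Q\|\,\|Qu\|. \tag{3}$$

Every $X$ of dimension two is acute.

**Proof.** By symmetry, let $u\to u_0$. Put $a=Ju(u_0)$ and $b=t(u)$. The numerator in Definition 2.2 is $(1-a)+(1-b)$, which is asymptotic to $1-ab=Ju(Qu)$. We have $Qu=Q(u-u_0)$, $u-u_0=Qu-(1-b)u_0$, and $1-b\le\|Qu\|$. Hence $\|Qu\|$ and $\|u-u_0\|$ agree within a factor 2. The same holds for $\|Ju\circ Q\|$ and $\|Ju-Ju_0\|$. If $V$ is a line, (2) gives (3) with $\delta=1/2$. □

**2.3. Ramps.** For small $v\in V$, the functional norming $u_0+v$ is a positive multiple of $t+p_v$, where $p_v(u_0)=0$. We have $p_v\to0$ as $v\to0$, and $p_v(v)>0$ for $v\ne0$ by (2). Condition (3) says that $p_v(v)/(\|p_v\|\|v\|)$ stays away from zero as $v\to0$.

For instance, $\ell_q^3$ is not acute for $q\neq2$. With $u_0$ proportional to $(1,1,0)$ and $v=(\beta^{q/2},-\beta^{q/2},\beta)$, this quotient has order $\beta^{|q-2|/2}$ as $\beta\downarrow0$.

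Let $v\ne0$ be small and let $g$ be an affine function on $V$.

- If the linear part of $g$ is $-p_v$, we call $\{x+\tau u_0\mid x\in V,\ \tau\ge g(x)\}$ an *upper ramp* with drift $d=v$.
- If it is $p_v$, we call $\{x+\tau u_0\mid x\in V,\ \tau\le-g(x)\}$ a *lower ramp* with drift $d=-v$.

Projections onto a ramp are parallel to $u_0+v$. Hence, projecting $x\in V$ onto the ramp and then back onto $V$ yields

$$R(x)=x+\frac{g^+(x)}{1+p_v(v)}\,d,\qquad g^+=\max\{g,0\}. \tag{4}$$

If $g(x)>0$, then $g(R(x))=g(x)/(1+p_v(v))>0$, and the intermediate point is $R(x)\pm g(R(x))u_0$.

## 3. Closed Sets in Euclidean Spaces

In this section, $X=\mathbb R^N$ with the Euclidean norm, and $K$ is a nontrivial continuum in $X$.

**Lemma 3.1.** Suppose that $K=\partial U$ with $U$ open and connected. Then there is a smooth injective unit-speed curve $\gamma:[0,\infty)\to U$ such that $\phi_K(\gamma(t))\to0$ and the cluster set of $\gamma$ at infinity is $K$.

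**Proof.** An interval is not the boundary of an open subset of $\mathbb R$, so $N\ge2$.

Let $N=2$, and adjoin $\infty$ to $U$ if $U$ is unbounded. As a domain of the sphere with connected boundary, $U$ is the image of the unit disk under a conformal map $\Phi$. Choose $\Phi(0)=\infty$ in the unbounded case. Consider the image of the spiral $(1-1/t)e^{it}$, $t\ge2$. A point $\zeta$ near the unit circle is within $O((1-|\zeta|)^2)$ of the spiral, and $|\Phi'(\zeta)|=O((1-|\zeta|)^{-1})$ by Cauchy's estimate. Hence this image accumulates on all of $K$.

Let $N\ge3$ and $U_\varepsilon=\{x\in U\mid\phi_K(x)<\varepsilon\}$. The open set $W=U_\varepsilon\cup(X\setminus U)$ is connected, since it contains the segment from each of its points to a nearest point of $K$. As $U\cup W=X$, the Mayer–Vietoris sequence shows that $U\cap W=U_\varepsilon$ is connected. Concatenating paths in $U_{1/j}$ that pass within $2/j$ of every point of $K$ gives a proper map $[0,\infty)\to U$ with cluster set $K$. By Whitney's theorem (Ref. 10, Chapter 2), it can be approximated by a smooth embedding with an error tending to zero.

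In both cases the curve has infinite length, and we parametrize it by arc length. □

**Theorem 3.1.** The following properties are equivalent:

(i) $K$ is the cluster set of a wandering SOSP of a finite collection of closed sets;

(ii) $K$ is the boundary of a connected open set;

(iii) $K$ is the cluster set of a wandering SOSP of two compact sets with $\rho=+\infty$.

**Proof.** (iii)⇒(i) is clear.

(i)⇒(ii). No $y_k$ lies in $S$, since the sequence would otherwise be stationary. By (1), the segment $[y_{k-1},y_k]$ therefore misses $S\supset K$. Thus all the $y_k$ lie in one component $U$ of $X\setminus K$, and $K\subset\overline U\setminus U=\partial U\subset K$.

(ii)⇒(iii). Take $\gamma$ from Lemma 3.1. Choose a positive, strictly decreasing, $(1/100)$-Lipschitz function $\delta$ so small that $4\delta(t)<\phi_K(\gamma(t))$ and

$$\|\gamma(t')-\gamma(t)\|\le4\delta(t)\ \Rightarrow\ \|\gamma'(\tau)-\gamma'(t)\|\le1/100\ \text{ for all }\tau\text{ between }t\text{ and }t'. \tag{5}$$

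This is possible because $\gamma$ is a proper embedding in $U$. In the situation of (5), $\|\gamma(\tau)-\gamma(t)\|$ increases strictly as $\tau$ moves from $t$ to $t'$.

Put $t_0=0$, $y_k=\gamma(t_k)$, and $d_k=\delta(t_k)$, where $t_{k+1}$ is the first time after $t_k$ at which $\gamma$ is at distance $d_k$ from $y_k$. Then $t_k\to\infty$, and the cluster set of $\{y_k\}$ is $K$. Since $d_{k-1}>d_k$, the monotonicity just noted shows that $y_{k+1}$ is the unique nearest point to $y_k$ among the other terms.

Let $q_k=y_k+2d_k\nu_k$, where $\nu_k$ is a unit vector orthogonal to $\gamma'(t_k)$. We claim that $\|q_l-y_k\|\ge2d_k$ for $l\ne k$. Put $D=\|y_l-y_k\|\ge\max\{d_k,d_l\}$. The claim is clear if $D>4\max\{d_k,d_l\}$. Otherwise (5) applies at $t_k$ or at $t_l$, and gives

$$|t_l-t_k|\le2D,\qquad|\langle\nu_l,y_l-y_k\rangle|\le D/25,\qquad|d_k-d_l|\le D/50 .$$

Consequently,

$$\|q_l-y_k\|^2\ge4d_l^2+\tfrac{21}{25}D^2\ge4d_l^2+\tfrac4{25}D^2\ge4d_k^2 .$$

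Let $S=K\cup\{q_k\}_{k\ge0}$, so that $\phi_S(y_k)=2d_k$. As in Ref. 3, we distribute the terms by parity:

$$S_1=S\cup\{y_{2n}\}_{n\ge0},\qquad S_2=S\cup\{y_{2n+1}\}_{n\ge0}.$$

These sets are compact, their intersection is $S$, and $\Pi(y_{2n})=\{y_{2n+2}\}$. Since $d_k$ decreases strictly, $\rho=+\infty$. □

**Comment 3.1.** Every nontrivial continuum with empty interior and connected complement occurs, including a planar arc of positive area. A planar continuum containing a $\theta$-shaped curve, such as the Sierpiński carpet, never occurs in the plane.

## 4. Convex Sets in Normed Spaces

In this section, $X$ is smooth and strictly convex.

### 4.1. Convergence in Low Dimensions

**Proposition 4.1.** Let $\dim X\le3$, and let $X$ be acute if $\dim X=3$. Let $S_1,\dots,S_m$ be closed convex sets with $S\neq\emptyset$, and let $y_k=\Pi_{S_{i(k)}}(y_{k-1})$, the order $i(k)$ being arbitrary. If $\{y_k\}$ is bounded and $\phi_S(y_k)\to0$, then $\{y_k\}$ converges.

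**Proof.** Suppose not. Then the cluster set $C\subset S$ is a nontrivial continuum and no $y_k$ lies in $S$. After deleting the steps of length zero, we can write

$$y_{k-1}-y_k=\lambda_ku_k,\qquad\lambda_k>0,\quad u_k\in\Sigma,\quad f_k=Ju_k\in N_{S_{i(k)}}(y_k).$$

*Step 1. Choice of a cluster point.* The map $z\mapsto\{f\in N_S(z)\mid\|f\|\le1\}$ is upper semicontinuous on $C$, with compact values. Such a map is lower semicontinuous at some point (Ref. 11), which we take as the origin. Put $N=N_S(0)$ and $N_i=N_{S_i}(0)\subset N$.

Call a limit of $z/\|z\|$, with $z\in C\setminus\{0\}$ and $z\to0$, a *tangent*. If $f\in N$, then $f(z)\le0$, while $f$ is a limit of functionals $f_z\in N_S(z)$, which satisfy $f_z(z)\ge0$. Hence

$$f(e)=0\quad\text{for every }f\in N\text{ and every tangent }e. \tag{6}$$

Tangents exist, so $N$ spans a space of dimension at most two.

A property is said to hold *near* $0$ if it holds for all $k$ with $\|y_k\|$ small enough. We verify such properties by contradiction, along subsequences with $y_k\to0$. Along these, $y_{k-1}\to0$, and we may assume that $i(k)=i$, $u_k\to u$, and $f_k\to f=Ju\in N_i$. In particular, $N\ne\{0\}$.

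*Step 2. Use of acuteness.* Suppose that, along such a subsequence, $f=\pm t$, where $t=Ju_0$ vanishes on $S$, and that $Qu_k\neq0$. Since $f\in N_i$, we have $f(y_k)\le0$, so $f_k(u_0)t(y_k)\le0$ eventually. Thus $p_k=f_k\circ Q$ satisfies

$$p_k(z-y_k)=f_k(z-y_k)+f_k(u_0)t(y_k)\le0,\qquad z\in S. \tag{7}$$

We may assume that $p_k/\|p_k\|\to p$. By (7) and (3),

$$p\in N,\qquad p(u_0)=0,\qquad\liminf\,p(Qu_k)/\|Qu_k\|>0. \tag{8}$$

*Step 3. The cone $N$ is not a plane.* We claim that there exist $\psi\in\operatorname{span}N$, a constant $c>0$, and a linear map $L$ fixing $S$ pointwise such that

$$\psi(Lu_k)\ge c\|Lu_k\|\quad\text{near }0. \tag{9}$$

Suppose first that $N$ contains no line, and take $L$ to be the identity. It suffices to find $\psi$ with $\psi(J^{-1}f)>0$ for all unit $f\in N$. If $N$ is a ray, take its generator. Otherwise, choose a unit $t=Ju_0\in\operatorname{span}N$ with $\mathbb Rt\cap N=\{0\}$. Then choose $\psi\in\operatorname{span}N$ with $\psi(u_0)=0$ such that each unit $f\in N$ has the form $at+b\psi$ with $b>0$. For $f=Ju$, (2) gives $b\psi(u)=f(Qu)>0$.

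Suppose next that $N=\mathbb Rt+\mathbb R_+\psi$, where $t=Ju_0$ and $\psi(u_0)=0$; the case $\psi=0$ is allowed. Then $t$ vanishes on $S$, and we take $L=Q$. If (9) fails, there is a subsequence with $Qu_k\ne0$ and $\limsup\psi(Qu_k)/\|Qu_k\|\le0$. If $f\neq\pm t$, then $\psi(Qu)>0$ by (2), a contradiction. If $f=\pm t$, then $p$ is a positive multiple of $\psi$, and (8) gives a contradiction. This proves (9).

For small $\varepsilon>0$, the sequence makes infinitely many excursions from points tending to $0$ to the complement of the ball of radius $\varepsilon$. Multiply (9) by $\lambda_k$, sum up to the first exit, and pass to the limit. This gives $z\in C$ with $\|z\|=\varepsilon$ and $\psi(-z)\ge c\|z\|$. Letting $\varepsilon\to0$ contradicts (6).

*Step 4. The cone $N$ is a plane.* Now $\dim X=3$ and $N$ is the annihilator of a tangent $e$. Hence $S\subset\mathbb Re$, and $0$ is in the relative interior of $S$. Fix a volume form and a plane $M$ complementary to $e$. For $\eta\in M$, put $t_\eta=\det(e,\eta,\cdot)$. The norm $\eta\mapsto\|t_\eta\|$ is the antinorm of $X/\mathbb Re$; see Ref. 12 for its role in planar projections. Near $0$, write

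$$y_k=\sigma_ke+r_k\eta_k,\qquad\sigma_ke\in S,\quad r_k>0,\quad\eta_k\in M,\quad\|t_{\eta_k}\|=1 .$$

Along a subsequence as in Step 1, let $\eta_k\to\eta$. From $f_k(y_k-\sigma_ke)\ge0$ we get $f(\eta)\ge0$. On the other hand, $g(\eta)\le0$ for all $g\in N_i$. Thus $f=\pm t_\eta$, and $\eta$ lies on the boundary of the planar convex cone $\{\xi\in M\mid g(\xi)\le0\ \forall g\in N_i\}$. It follows that $\eta$ belongs to a fixed set $D$ of at most $2m$ points. We *label* the index $k$ by a point of $D$ nearest to $\eta_k$.

Put $u_\eta=J^{-1}t_\eta$. We have $\det(e,y_k,u_k)=\det(e,y_{k-1},u_k)$. Therefore, if $\eta_k\to\eta$ and $\eta_{k-1}\to\eta'$, then $r_k/r_{k-1}\to t_{\eta'}(u_\eta)$. By smoothness, this limit is less than 1 when $\eta'\ne\eta$. Hence there is $\theta\in(0,1)$ such that, near $0$,

$$r_k\le\theta^2r_{k-1}\quad\text{whenever the label changes}. \tag{10}$$

Let $Q_\eta$ be the map $Q$ associated with $u_\eta$. Define a functional $\psi_\eta$ by $\psi_\eta(\eta)=1$ and $\psi_\eta(e)=\psi_\eta(u_\eta)=0$, and apply Step 2 with $t=t_\eta$. Taking $z=\sigma_ke$ in (7) gives $p(\eta)\ge0$, so $p$ is a positive multiple of $\psi_\eta$. Consequently, for some $c>0$, near $0$ and with $\eta$ the label of $k$,

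$$\psi_\eta(Q_\eta u_k)\ge c\|Q_\eta u_k\|,\qquad\theta^{1/2}\le\psi_\eta(\eta_k)\le\theta^{-1/2}.$$

Consider a run of consecutive indices $a,\dots,k$ near $0$ with the same label. Summation gives

$$c\|Q_\eta(y_a-y_k)\|\le\psi_\eta(y_a)-\psi_\eta(y_k).$$

Since $\psi_\eta(y_k)=r_k\psi_\eta(\eta_k)$ and $t_\eta(y_k)=O(r_k)$, we obtain $r_k\le r_a/\theta$ and $\|y_k-y_a\|=O(r_a)$. By (1), the step following the run also has length $O(r_a)$. By (10), the next run starts with $r\le\theta r_a$.

Summing a geometric series, we see that the sequence stays within $O(r_a)$ of $y_a$ up to and including its first exit from a fixed neighborhood of $0$. If $y_a$ is close enough to $0$, there is no exit. As $y_a$ can be taken arbitrarily close to $0$, we get $C=\{0\}$, a contradiction. □

### 4.2. Dimension at Least Four

Suppose that $\dim X\ge4$ and that $X$ is not an inner product space. The parallelogram law fails in some plane. Since all our sets will lie in a four-dimensional subspace containing that plane, we may assume that $\dim X=4$. The constructions rest on a cycle of projections that shears a plane.

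**Lemma 4.1.** There exist hyperplanes $H_1,H_2,H_3$ through $0$ and independent vectors $\ell,h$ such that $\ell\in H_1\cap H_2\cap H_3$ and the linear map $T=\Pi_{H_3}\Pi_{H_2}\Pi_{H_1}$ satisfies $Th=h+\ell$.

**Proof.** For $(u_1,u_2,u_3)\in\Sigma^3$, put $f_i=Ju_i$ and $G=(f_i(u_j))$. Choosing $u_2\in\ker f_1$ and $u_3\in\ker f_1\cap\ker f_2$ gives $\det G=1$.

We show that $\det G$ also takes negative values. Let $Y$ be a non-Euclidean subspace of dimension three. For triples in $Y$, and in dual bases,

$$\det G=\det(u_1,u_2,u_3)\,\det(f_1|_Y,f_2|_Y,f_3|_Y).$$

Suppose that this is never negative. Let $u_1,u_2$ span a plane $E\subset Y$, and approach a unit vector $u_3\in E$ from both sides of $E$. We find that $f_3|_Y$ lies in the span of the independent functionals $f_1|_Y,f_2|_Y$. Hence some nonzero $n\in Y$ satisfies $Ju(n)=0$ for all unit $u\in E$, and the projection of $Y$ onto $E$ along $n$ has norm one. By Kakutani's theorem (Ref. 13), a three-dimensional space in which every plane is the range of a norm-one projection is Euclidean. This is a contradiction.

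The triples whose $u_i$ are dependent form a compact set of topological dimension 7 in the connected 9-manifold $\Sigma^3$. Since $J$ is a homeomorphism, so do the triples whose $f_i$ are dependent. The union of these two sets has dimension 7, so its complement is dense and connected (Ref. 14, Chapters III and IV). Therefore $\det G=0$ at some triple for which the $u_i$ are independent and the $f_i$ are independent.

Choose $c\ne0$ with $Gc=0$, and put $H_i=\ker f_i$ and $\ell=-\sum_jc_ju_j$. Then $\ell\ne0$ and $\ell\in H_i$ for each $i$. Choose $h$ with

$$f_i\Big(h-\sum_{j<i}c_ju_j\Big)=c_i,\qquad i=1,2,3 .$$

As $\Pi_{H_i}x=x-f_i(x)u_i$, we get $Th=h+\ell$. Since $T\ell=\ell$, the vectors $\ell$ and $h$ are independent. □

**Comment 4.1.** For a triple in $Y$ with $\det G<0$, the same product of projections, acting on $Y$, satisfies $\det(I-T)=\det G$. It thus has an eigenvalue greater than 1, and some orbits move away from $S$. Approach to $S$ is therefore a real assumption in Proposition 4.1.

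Let $V=\operatorname{span}\{\ell,h\}$. For a small $c>0$, put $h_c=h-\ell/c$, and let $(s,w)$ denote the point $s\ell+wh_c$. Then

$$T(s,w)=(s+w,w).$$

The line $s=1$ consists of the points $(1,\lambda c)=(1-\lambda)\ell+\lambda ch$. Fix a three-dimensional subspace containing $V$, and choose $u_0$ in it so that the notation of Sections 2.2 and 2.3 applies there to $V$.

**Proposition 4.2.** There are five polytopes with intersection $[-\ell,\ell]$ such that every SOSP starting in a certain nonempty relatively open subset of $S_1$ has cluster set $[-\ell,\ell]$.

**Proof.** Let $v_\pm=\mp(1,\lambda_\pm c)$ minimize $\|u_0+v\|$ on the line $s=\mp1$. This line contains $\mp ch$. Hence, as $c\to0$, strict convexity gives $v_\pm\to0$ and $\lambda_\pm\to1$. By minimality, $p_{v_\pm}$ vanishes on $ch-\ell$. Thus $p_{v_\pm}=\mp\varepsilon_\pm s$ on $V$, where

$$0<\varepsilon_\pm=p_{v_\pm}(v_\pm)=c\,|p_{v_\pm}(h)|=o(c).$$

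Let $A$ be the intersection of the two upper ramps given by $g_\pm=\varepsilon_\pm(\pm s-1)$. By (4), $\Pi_V\Pi_A$ fixes the points with $|s|\le1$, and for $\pm s>1$ it acts by

$$(s,w)\mapsto(s,w)\mp(\pm s-1)(\kappa_\pm,a_\pm),\qquad\kappa_\pm=\frac{\varepsilon_\pm}{1+\varepsilon_\pm},\quad a_\pm=\lambda_\pm c\,\kappa_\pm .$$

We fix $c$ so small that, for both signs,

$$0<\kappa^2<a\le\kappa\le1/2. \tag{11}$$

Take $\Gamma=(V,A,H_3,H_2,H_1)$. Its intersection is $[-\ell,\ell]$.

Start with $|s|\le1$ and $w>0$ small. The point travels at constant $w$ until $T$ carries it beyond $s=1$. Numbering the cycles from that one, let $(1+\sigma_j,w_j)$ be the point just after the application of $T$ in cycle $j$. Then $0<\sigma_1\le w_1=w$ and, as long as $\sigma_j>0$,

$$w_{j+1}=w_j-a\sigma_j,\qquad\sigma_{j+1}=(1-\kappa)\sigma_j+w_{j+1}. \tag{12}$$

This linear recursion has determinant $1-\kappa$ and discriminant $(\kappa+a)^2-4a<0$. It multiplies the positive definite form

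$$E(w,\sigma)=w^2-(\kappa+a)w\sigma+a\sigma^2$$

by $1-\kappa$ at each step. Since its eigenvalues are not real, there is a first $k$ with $\sigma_{k+1}\le0$. We have $k\ge2$, because $\sigma_2=(1-\kappa-a)\sigma_1+w_1>0$. By (12), $w_{k+1}<\sigma_{k+1}\le0$.

If $0\le\sigma/w\le1$, then $(1-5\kappa/4)w^2\le E(w,\sigma)\le w^2$. Applying this at $j=1$ and at $j=k+1$ gives

$$w_{k+1}^2\le\frac{(1-\kappa)^2}{1-5\kappa/4}\,w_1^2 ,$$

and the factor is less than 1 by (11). Throughout, $|\sigma_j|$ and $|w_j|$ are $O(w_1)$.

The point thus returns to the strip $|s|\le1$ with $w$ of the opposite sign and reduced by a fixed factor. The same happens at $s=-1$. It therefore crosses the strip infinitely often while $w\to0$. The orbits are uniformly bounded, so the five sets can be truncated to polytopes. □

In this example, $\phi_S$ is not required to decrease. The next one satisfies all the hypotheses of Theorem 4.3 of Ref. 2.

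**Proposition 4.3.** There is a finite collection of compact convex sets with $S=[-\ell,\ell]$ and $\rho=+\infty$ that has a SOSP with cluster set $S$.

**Proof.** We begin with the geometry of the strip $|s|\le1$ in $V$. Let $(1,b)$ be the point of least norm on the line $s=1$. It depends continuously on $c$, and $b/c\to1$ as $c\to0$. The projection onto the strip maps a point with $s>1$ to $(1,w-b(s-1))$, and acts symmetrically for $s<-1$.

Let $F=[-\ell,\ell]$, $k_0=\phi_{\mathbb R\ell}(h)$, and $\theta=k_0/\|h_c\|\le1$. On the strip,

$$k_0|w|\le\phi_F(s,w)\le k_0|w|/\theta. \tag{13}$$

For small $c$, the function $\xi\mapsto\|\xi\ell+h_c\|$ attains its minimum at a positive $\xi$. Hence, for $w>0$, $\phi_F(s,w)$ is nonincreasing in $s\in[-1,1]$.

Take a large integer $N$. By continuity, $bN=1$ for some small $c$. Increasing $c$ slightly beyond the last such value in a fixed small interval, we arrange that

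$$1<bN<1+\theta. \tag{14}$$

Next, let $A=\{(s,w)+\tau u_0\mid\tau\ge w^4\}$ and $D=\Pi_V\Pi_A$. For $x=(s,w)$ with $w\ne0$, we have $\|Dx-x\|\le2w^4$. Let $w'$ be the second coordinate of $Dx$. Applying (2) to the normal of $A$ at $\Pi_A(x)$ gives $(w')^3(w-w')>0$. Thus $w'$ lies strictly between $0$ and $w$.

Let $S_1=\{|s|\le1,\ |w|\le w_*\}$, with $w_*$ small. In each cycle, we project onto $A$, onto $V$, then $N$ times onto $H_1,H_2,H_3$, and finally onto $S_1$. The intersection of these sets is $F$, and

$$T^ND(s,w)=\big(s+Nw+O(w^4),\ w+O(w^4)\big). \tag{15}$$

Let $(s,w)\in S_1$ with $w>0$; the case $w<0$ is analogous. By (14) and (15), $\Pi(s,w)=(s'',w'')$ satisfies $s\le s''\le1$ and $-\theta w<w''<w$. If $w''\ge0$, the convexity of $\phi_F$ gives

$$\phi_F(s'',w'')\le(w''/w)\,\phi_F(s'',w)<\phi_F(s,w).$$

If $w''<0$, the same strict decrease follows from (13). Hence $\rho=+\infty$.

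It remains to find a wandering orbit. Fix $0<\xi_1<1/(bN)<\xi_2<1$. For large $j$, let $I_j$ be the interval of the numbers

$$w=\frac{2}{N(j-\xi)},\qquad\xi\in[\xi_1,\xi_2].$$

By (15), for $w\in I_j$ and $i\le j$,

$$(T^ND)^i(-1,w)=(-1+iNw,\ w)+O(j^{-2}).$$

The orbit therefore first leaves the strip in cycle $j$, with overshoot $\xi Nw+O(j^{-2})$. Consequently,

$$\Pi^j(-1,w)=\big(1,\ (1-bN\xi)w+O(j^{-2})\big).$$

The second coordinate changes sign on $I_j$. Thus $\Pi^j(\{-1\}\times I_j)$ contains $\{1\}\times(-I_{j'})$ for all large $j'$. Likewise, $\Pi^j(\{1\}\times(-I_j))$ contains $\{-1\}\times I_{j'}$ for all large $j'$.

A nested sequence of nonempty compact preimages yields an orbit that visits $s=1$ and $s=-1$ alternately while $w\to0$. Its cluster set is $F$. Finally, we truncate the sets without affecting any cycle that starts in $S_1$. □

### 4.3. Nonacute Spaces of Dimension Three

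Let $\dim X=3$, and suppose that (3) fails at $u_0$. Let $d\in V$ and $n\in V^*$ be nonzero. We call $(d,n)$ a *move* if, for some $v_k\to0$ and a fixed sign,

$$\big(v_k/\|v_k\|,\ p_{v_k}/\|p_{v_k}\|\big)\to\pm\big(d/\|d\|,\ n/\|n\|\big),$$

the functionals being restricted to $V$. The set of moves is closed among pairs of nonzero elements, and it is invariant under $(d,n)\mapsto(-d,-n)$. Every $d\neq0$ belongs to a move, and every move has $n(d)\ge0$. Since (3) fails, some move has $n(d)=0$.

We first build a polygonal path from moves and then realize it by ramps. Prescribing an orbit through nested half-planes is in the spirit of Ref. 8.

**Lemma 4.2.** There exist a bounded nonconvergent sequence $\{z_j\}_{j\ge0}$ in $V$ and moves $(z_j-z_{j-1},n_j)$, $j\ge1$, such that

$$\mu_j=\inf_{l>j}n_j(z_l-z_j)>0 .$$

**Proof.** Choose coordinates $(s,w)$ on $V$ so that $((1,0),-w)$ is a move. Consider the moves $(d,n)$ with $w(d)<0$.

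Suppose first that one of them has $n(1,0)<0$. After a shear, we may assume that $d=(0,-1)$ and $n=-s-\beta w$, with $\beta\ge0$. Put $h_k=2^{-k}$ and $a_k=1+(4\beta+1)h_k$. The rectangular spiral

$$z_{2k}=(-1)^k(-a_k,h_k),\qquad z_{2k+1}=(-1)^k(a_{k+1},h_k)$$

has the required properties, with $n_{2k+1}=-(-1)^kw$ and $n_{2k+2}=(-1)^kn$. Indeed, $h_{k+1}<h_k$ and $a_{k+2}+\beta h_{k+1}<a_{k+1}-\beta h_{k+1}$.

Suppose next that all of them have $n(1,0)=0$. Then $(d,-w)$ is a move whenever $w(d)<0$, and we take $z_j=((-1)^j,2^{-j})$ and $n_j=-w$.

In the remaining case, all of them have $n(1,0)\ge0$ and one has $n(1,0)>0$. For $\eta>0$, a move with $d=(-1,-\eta)$ has $n=\alpha s-\gamma w$ with $0\le\alpha\le\gamma\eta$. Letting $\eta\to0$ shows that $((-1,0),-w)$ is a move. Replacing $s$ by $-s$ returns us to the first case. □

**Proposition 4.4.** Some finite collection of compact convex sets in $X$ has a wandering SOSP.

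**Proof.** Normalize $\|n_j\|=1$, let $\Delta$ be the diameter of $\{z_j\}$, and put

$$\varepsilon_j=2^{-j}\min\{1,\mu_1,\dots,\mu_j\}/(4+4\Delta).$$

We shall construct ramps with affine functions $g_1,g_2,\dots$ and sort them into four classes, according to their kind and the parity of their index. For each class, intersect its ramps with $\{t\ge0\}$ if they are upper ramps, and with $\{t\le0\}$ otherwise. A cycle consists of the projections onto these four sets, each followed by the projection onto $V$. Let $\{x_n^j\}_n$ be the SOSP from $z_0$ when only the first $j$ ramps are present.

We maintain the following properties, starting with $\tilde z_0=z_0$:

- the sequence $\{x^j_n\}_n$ converges to a point $\tilde z_j$, and $g_j(\tilde z_j)\le0$;
- $\|\tilde z_j-\tilde z_{j-1}-(z_j-z_{j-1})\|\le\varepsilon_j$;
- the linear part of $g_j$ is a negative multiple of a unit functional within $\varepsilon_j$ of $n_j$.

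Suppose that they hold up to $j$, and put $d=z_{j+1}-z_j$. By the choice of the $\varepsilon_i$, the function $g_j$ decreases strictly along $d$, and $g_1,\dots,g_{j-1}$ are negative on the segment $I=[\tilde z_j,\tilde z_j+d]$. Choose $\eta\le\varepsilon_{j+1}$ so that they remain negative within distance $\eta$ of $I$. For $j=0$, all references to $g_j$ are omitted.

Choose a time $K_j>K_{j-1}$ at which $x^j_n$ is very close to $\tilde z_j$. By the definition of a move, there are ramps whose drift is a positive multiple of a vector $\tilde d$ and whose function is

$$g(x)=\gamma\big(c-\tilde n(x-\tilde z_j)\big),\qquad\gamma>0,\quad\|\tilde n\|=1,\quad\tilde n(\tilde d)>0,$$

with $(\tilde d,\tilde n,\gamma)$ arbitrarily close to $(d,n_{j+1},0)$ and with $c$ free. Take the approximation so good that adding this ramp changes the terms up to time $K_j$ by much less than $\eta$, for all $c\in[-1,\|d\|+2]$. Let $x(c)$ be the new term at time $K_j$. It depends continuously on $c$.

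Starting from $x(c)$, apply alternately the two maps (4) belonging to $g_j$ and $g$, in their order within the cycle. If $d_j$ is the drift of the $j$th ramp, the iterates have the form $x(c)+\alpha d_j+\beta\tilde d$, where $\alpha,\beta\ge0$ are nondecreasing. Each map acts only where its function is positive, and leaves it positive. Moreover, $g_j$ decreases along $d_j$ and $\tilde d$, and $g$ decreases along $\tilde d$. Therefore

$$\alpha\le Cg_j^+(x(c)),\qquad\beta\le C'\big(g^+(x(c))+\alpha\big), \tag{16}$$

where $C$ depends only on the $j$th ramp and $C'$ is independent of $c$. Hence the iterates converge to a point at which $g_j\le0$ and $g\le0$. With the choices above made sufficiently fine, they all lie within $\eta$ of the point $\tilde z_j+\beta d$ as long as $\beta\le1$.

The estimates (16) can be restarted at any iterate. Their right-hand sides are continuous in $c$ and tend to zero along each orbit, so the final value $\beta(c)$ is continuous in $c$. We have $\beta(-1)=0$, because $g$ is then negative near $\tilde z_j$. We have $\beta(\|d\|+2)>1$, because $g\le0$ at the limit. Fix $c$ with $\beta(c)=1$, put $g_{j+1}=g$, and let $\tilde z_{j+1}$ be the limit.

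For this $c$, the iterates stay within $\eta$ of $I$, where $g_1,\dots,g_{j-1}$ are negative. Since $g_j$ and $g_{j+1}$ belong to different classes, these iterates are the true ones. This completes the induction.

The terms $x_n=\lim_jx_n^j$ form the SOSP of the collection with all ramps present. For $K_j\le n\le K_{j+1}$, the point $x_n$ is within $o(1)$ of $[\tilde z_j,\tilde z_{j+1}]$, and $x_{K_j}-\tilde z_j\to0$. Since $\tilde z_j-z_j$ converges, $\{x_n\}$ is bounded and does not converge. Each $g_i$ is nonpositive on these segments for $j\ge i$, so every cluster point lies in $S$. After truncation of the sets, the SOSP is wandering. □

### 4.4. Main Result

**Theorem 4.1.** Let $X$ be a smooth, strictly convex real normed space. The following properties are equivalent:

(i) no finite collection of compact convex subsets of $X$ has a wandering SOSP;

(ii) $X$ is an inner product space, or $\dim X\le2$, or $\dim X=3$ and $X$ is acute.

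If $\dim X\ge4$ and $X$ is not an inner product space, then (i) fails for five polytopes, and it also fails for a collection with $\rho=+\infty$.

**Proof.** In an inner product space, projections onto convex sets do not increase the distance to any point of $S$. A SOSP with a cluster point in $S$ therefore converges. The other cases of (ii)⇒(i) follow from Proposition 4.1. The converse and the last assertion follow from Propositions 4.2, 4.3, and 4.4. □

## 5. Conclusions

Each of the two classical assumptions is needed to exclude the continuum in the theorem of Combettes and Trussell. Without convexity, every nontrivial continuum that bounds a connected open subset of a Euclidean space occurs, and no other does. With convexity, among smooth and strictly convex spaces of dimension at least four, the absence of the continuum characterizes inner product spaces. Both statements remain true if the iteration must start at a point of attraction.

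In dimension three, acuteness is necessary and sufficient when all SOSPs are considered. We have not determined whether it remains necessary for those that start at a point of attraction. Nor do we know the least number of polytopes needed in Proposition 4.2.
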